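# Fitzpatrick functions: the best constant in the refined Fenchel-Young inequality, and a renorming theorem for UMD spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauschke, McLaren and Sendov showed that the Fitzpatrick function of a subdifferential $\partial f$ lies between the two sides of the Fenchel-Young inequality. For a continuous convex function $f$ on a Banach space, we study the least constant $\kappa(f)$ such that $F_{\partial f}$ exceeds the duality product by at most $\kappa(f)$ times the Fenchel-Young gap.

The first half concerns the size of this constant. If $f$ is not affine, then $\kappa(f)\ge 1/2$, with equality exactly when $f$ is quadratic. The energy of a $\theta$-Hilbertian space satisfies $\kappa\le\cos^2(\pi\theta/4)$, and this bound is optimal for the class.

The second half asks which spaces carry a coercive $f$ with $\kappa(f)<1$. We characterize them by the uniform boundedness of products of over-relaxed conditional expectations. Our main theorem is that every UMD space has this property. Consequently, every UMD space can be renormed so that the Bregman distance of its energy is symmetric and obeys the triangle inequality, both up to constant factors. Superreflexivity is necessary, and for Banach lattices it is sufficient. We do not decide whether it is sufficient in general.

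**2020 Mathematics Subject Classification:** Primary 46B03, 47H05; Secondary 26B25, 46B09, 46B70, 52A41.

**Keywords:** Bregman distance, complex interpolation, Fenchel-Young inequality, Fitzpatrick function, renorming, UMD space.

## 1 The refinement constant: Introduction

In this paper $X\ne\{0\}$ is a real Banach space, $X^*$ is its dual, and $p=\langle\cdot|\cdot\rangle$ is the duality product. Complex spaces are also regarded as real ones. The function $f\colon X\to\mathbb R$ is convex and continuous, and $\partial f$ is identified with its graph. The *energy* of $X$ is $j=\frac12\|\cdot\|^2$. We denote the Fenchel-Young gap by
$$D_f(y,y^*)=f(y)+f^*(y^*)-\langle y|y^*\rangle\in[0,+\infty].$$
If $(x,x^*)\in\partial f$, then $D_f(y,x^*)=f(y)-f(x)-\langle y-x|x^*\rangle$ is the Bregman distance between $y$ and $x$.

**Definition 1.1 (Fitzpatrick function [9])** For $(y,y^*)\in X\times X^*$, set
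$$F_{\partial f}(y,y^*)=\langle y|y^*\rangle-\inf_{(x,x^*)\in\partial f}\langle y-x|y^*-x^*\rangle. \tag{1.1}$$

Our starting point is the following work of Bauschke, McLaren and Sendov.

**Fact 1.2** Suppose that $X$ is reflexive.

(i) $p\le F_{\partial f}\le p+D_f$.

(ii) If $f$ and $f^*$ are finite and Fréchet differentiable, then $F_{\partial f}<p+D_f$ outside $\partial f$.

(iii) If $X$ is a Hilbert space, then $F_{\partial j}=p+\frac12D_j$.

*Proof.* See [2, Proposition 2.1, Theorem 2.3 and Remark 3.11]. ■

Item (i) holds without reflexivity: take $x=y$ in (1.1) for the first inequality, and use (2.1) below for the second. By (ii), Fitzpatrick's inequality is strictly better than that of Fenchel and Young for smooth functions. By (iii), it is better by a factor of two in the model case. This suggests measuring the improvement.

**Definition 1.3 (refinement constant)** We set
$$\kappa(f)=\inf\{\kappa\in\,]0,1]\mid F_{\partial f}\le p+\kappa D_f\}\qquad\text{and}\qquad\kappa(X)=\kappa(j).$$

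Lower bounds for $D_f$ and $F_{\partial f}-p$ have been studied in [7] and [24], and $F_{\partial f}-p$ serves as a loss function in [21]. Our concern is the ratio of these two gaps, and what it says about the geometry of $X$.

Section 2 gives exact descriptions of $\kappa(f)$ and shows that its least value, $1/2$, singles out quadratic functions among the nonaffine ones. Section 3 contains examples. Section 4 determines the optimal constant for interpolation spaces with one Hilbertian endpoint.

Sections 5–8 deal with the existence of an equivalent norm satisfying $\kappa<1$. The main result, Theorem 8.2, provides such a norm on every UMD space. That half of the paper has its own introduction in Section 5.

## 2 The refinement constant: Characterizations and rigidity

For $(x,x^*)\in\partial f$ and $(y,y^*)\in X\times X^*$, the equality $f(x)+f^*(x^*)=\langle x|x^*\rangle$ gives the familiar three-point identity
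$$D_f(y,x^*)+D_f(x,y^*)=D_f(y,y^*)+\langle y-x|y^*-x^*\rangle. \tag{2.1}$$
We call $\varphi\colon h\mapsto D_f(x+h,x^*)$ the *remainder* of $f$ at $(x,x^*)$. It is convex, continuous and nonnegative, and $\varphi(0)=0$.

**Theorem 2.1** Let $\rho>0$ and $\kappa=1/(1+\rho)$. The following are equivalent.

(i) $\kappa(f)\le\kappa$.

(ii) $(1-\kappa)D_f(y,y^*)\le D_f(y,x^*)+D_f(x,y^*)$ for all $(x,x^*)\in\partial f$ and $(y,y^*)\in X\times X^*$.

(iii) Every remainder $\varphi$ of $f$ satisfies $\varphi(-\rho h)\le\varphi(h)$ for all $h\in X$.

(iv) $\mathbb Ef(x-\rho\xi)\le\mathbb Ef(x+\xi)$ for every $x\in X$ and every finitely valued random vector $\xi$ with mean zero.

*Proof.* By (1.1), item (i) says that
$$-\langle y-x|y^*-x^*\rangle\le\kappa D_f(y,y^*) \tag{2.2}$$
for all $(x,x^*)\in\partial f$ and all $(y,y^*)$. By (2.1), this is (ii).

Let $\varphi$ be the remainder at $(x,x^*)$, and write $h=y-x$ and $h^*=y^*-x^*$. Then $\varphi^*(h^*)=D_f(x,y^*)$, so (2.1) gives $D_f(y,y^*)=\varphi(h)+\varphi^*(h^*)-\langle h|h^*\rangle$. Hence (2.2) reads
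$$\langle-\rho h|h^*\rangle-\varphi^*(h^*)\le\varphi(h).$$
The supremum of the left side over $h^*$ is $\varphi(-\rho h)$. Thus (i) and (iii) are equivalent.

Taking expectations in (iii) gives (iv). Conversely, assume (iv), fix $h$, and set $\psi(t)=\varphi(th)$. Let $t>0$ be a point of differentiability of $\psi$, and let $\delta>0$. Apply (iv) at $x+th$ to the vector which equals $h$ with probability $\delta/(1+\delta)$ and $-\delta h$ otherwise. This yields
$$\delta\psi(t-\rho)+\psi(t+\rho\delta)\le\delta\psi(t+1)+\psi(t-\delta).$$
Dividing by $\delta$ and letting $\delta\downarrow0$, we obtain $\psi(t-\rho)+(1+\rho)\psi'(t)\le\psi(t+1)$. Since $\psi$ is minimal at $0$, we have $\psi'(t)\ge0$. Letting $t\downarrow0$ through such points gives (iii). ■

From now on, $\Omega$ denotes a finite probability space whose points have positive mass. A *conditional expectation* $E$ averages over the cells of a partition of $\Omega$. For a scalar $\zeta$, we define the operator
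$$R_E(\zeta)=E+\zeta(\operatorname{Id}-E)\quad\text{on }L^2(\Omega;X).$$
It is nonexpansive for $\zeta\in[0,1]$. For negative $\zeta$ it is an over-relaxation of $E$.

**Corollary 2.2** Let $\rho>0$. Then $\kappa(X)\le1/(1+\rho)$ if and only if $R_E(-\rho)$ is nonexpansive on $L^2(\Omega;X)$ for every $\Omega$ and every conditional expectation $E$.

*Proof.* Apply Theorem 2.1(iv) with $f=j$ on each cell. ■

**Theorem 2.3** Suppose that $f$ is not affine. Then $\kappa(f)\ge1/2$. Equality holds if and only if $f$ is the sum of a continuous quadratic form and a continuous affine function. In particular, $\kappa(X)=1/2$ if and only if $X$ is a Hilbert space.

*Proof.* If Theorem 2.1(iii) holds with $\rho>1$, then $\rho^2\varphi(h)\le\varphi(\rho^2h)\le\varphi(h)$. Hence $\varphi=0$ and $f$ is affine. This proves the lower bound. It follows that $\kappa(f)=1/2$ exactly when all remainders are even, which is the case for quadratic functions.

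Suppose that all remainders are even. After subtracting an affine function, we have $f(0)=0$ and $0\in\partial f(0)$, so $f$ is even. Thus $B(x,h)=\frac12(f(x+h)-f(x-h))$ is symmetric and continuous. Evenness of the remainder at $(x,x^*)$ gives $B(x,h)=\langle h|x^*\rangle$. Therefore $B$ is bilinear, and $f(x)=2B(x/2,x/2)=\frac12B(x,x)$. ■

We next relate $\kappa(f)<1$ to the following condition, in which $s\ge1$:
$$D_f(x,y^*)\le s\,D_f(y,x^*)\quad\text{for all }(x,x^*),(y,y^*)\in\partial f. \tag{2.3}$$

**Proposition 2.4**

(i) Suppose that $\kappa(f)\le\kappa$, where $0<\kappa<1$. Then (2.3) holds with $s=(1+\kappa)^2/(1-\kappa)^2$, and every remainder satisfies
$$\varphi\Big(\frac{2h}{1+\kappa}\Big)\le\frac{2}{1-\kappa}\,\varphi(h). \tag{2.4}$$

(ii) If (2.3) holds, then $\kappa(f)\le1/(1+\rho)$ with $\rho=1/(s+s^2)$.

*Proof.* Let $\varphi$ be the remainder at $(x,x^*)$. Let $y=x+h$ and $y^*\in\partial f(y)$. By (2.1),
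$$m_1:=\langle h|y^*-x^*\rangle=D_f(x,y^*)+D_f(y,x^*).$$

(i): Set $t=2/(1+\kappa)$, so that $t-1=1-\kappa t=(1-\kappa)/(1+\kappa)$. Let $z=x+\kappa th$, $z^*\in\partial f(z)$ and $m=\langle h|z^*-x^*\rangle$. Theorem 2.1(iii) at $(z,z^*)$, with increment $-\kappa th$, gives $D_f(x+th,z^*)\le D_f(x,z^*)$. That is, $\varphi(th)\le tm$. The subgradient inequality gives $(1-\kappa t)m\le\varphi(h)$, and (2.4) follows. Finally,
$$(t-1)m_1\le\varphi(th)-\varphi(h)\le\frac{1+\kappa}{1-\kappa}D_f(y,x^*),$$
which implies (2.3).

(ii): Let $z=x-\rho h$, $z^*\in\partial f(z)$ and $m_0=\langle h|x^*-z^*\rangle$. Set $a=\varphi(h)$ and $b=\varphi(-\rho h)$. Then $m_1\le(1+s)a$ and $\rho m_0\ge b$. Hence
$$D_f(y,z^*)=a-b+(1+\rho)m_0\ge a+(s+s^2)b,$$
$$D_f(z,y^*)=b-a+(1+\rho)m_1\le b+(s+1/s)a.$$
Now $D_f(y,z^*)\le sD_f(z,y^*)$ gives $b\le a$. Apply Theorem 2.1. ■

**Remark 2.5** Condition (2.3) says that the symmetry coefficient of Bauschke, Bolte and Teboulle [1] is positive. For differentiable strictly convex functions on $\mathbb R^n$, conditions of this kind describe the engulfing property of sections and the doubling property of the Monge-Ampère measure; see [10] and [11]. They also occur in Benoist's study of hyperbolic convex sets [3]. The qualitative link between balanced remainders and (2.3) belongs to that theory. We included the proof because we need constants that do not depend on the dimension.

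## 3 The refinement constant: Examples

**Example 3.1 (quadratic bounds)** Suppose that all remainders satisfy $a\|h\|^2\le\varphi(h)\le b\|h\|^2$, where $0<a\le b$. Then $\kappa(f)\le\sqrt b/(\sqrt a+\sqrt b)$.

*Proof.* Theorem 2.1(iii) holds with $\rho=\sqrt{a/b}$. ■

**Remark 3.2** Summing these bounds along a Rademacher sum shows that $X$ has type 2 and cotype 2. By Kwapień's theorem [13], Example 3.1 is therefore confined to spaces isomorphic to a Hilbert space.

The pointwise strictness in Fact 1.2(ii) need not be uniform, even for an energy.

**Example 3.3 (hyperbolic cosine)** On $\mathbb R$ we have $\kappa(\cosh)=1$.

*Proof.* Fix $\rho>0$ and let $x\to+\infty$. The remainder at $x$ satisfies $\varphi(-x)=O(xe^x)$, whereas $\varphi(\rho x)\sim\frac12e^{(1+\rho)x}$. So Theorem 2.1(iii) fails. ■

**Example 3.4 (a Day-James plane)** Let $X=\mathbb R^2$, with the $\ell^4$ norm where $x_1x_2\ge0$ and the $\ell^2$ norm elsewhere. This space is uniformly convex and uniformly smooth, but $\kappa(X)=1$.

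*Proof.* Take $x=(1,0)$ and $h=(0,t)$ with $t\downarrow0$. Then $\varphi(h)\sim t^4/4$ and $\varphi(-\rho h)=\rho^2t^2/2$. ■

## 4 The refinement constant of an interpolation space

Let $S=\{z\in\mathbb C\mid0\le\operatorname{Re}z\le1\}$, let $0<\theta<1$, and let $\mu_\theta$ be harmonic measure on $\partial S$ at $\theta$. Given a compatible couple $(X_0,X_1)$ of complex Banach spaces, call $G\colon S\to X_0+X_1$ *admissible* if it is bounded, continuous, holomorphic in the interior, and bounded and continuous into $X_k$ on the line $\operatorname{Re}z=k$ for $k=0,1$. The norm of $x$ in $[X_0,X_1]_\theta$ is the infimum of $\sup_{z\in\partial S}\|G(z)\|_{X_{\operatorname{Re}z}}$ over admissible $G$ with $G(\theta)=x$. Following Pisier [19], we call this space *$\theta$-Hilbertian* if $X_1$ is a Hilbert space. Nothing is assumed about $X_0$.

**Fact 4.1**

(i) $L^2(\Omega;[X_0,X_1]_\theta)=[L^2(\Omega;X_0),L^2(\Omega;X_1)]_\theta$ with equal norms.

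(ii) Every admissible $G$ satisfies $\ln\|G(\theta)\|_{[X_0,X_1]_\theta}\le\int_{\partial S}\ln\|G(z)\|_{X_{\operatorname{Re}z}}\,d\mu_\theta(z)$.

*Proof.* See [4, Theorem 5.1.2 and Lemma 4.3.2]. The decay at infinity required there is obtained by multiplying $G$ by $e^{\varepsilon(z-\theta)^2}$. ■

We use the function $w(z)=\tan(\pi z/4)$. It maps $S$ into the closed right half of the unit disc, with $w(it)=i\tanh(\pi t/4)$ and $|w(1+it)|=1$.

**Theorem 4.2** Every $\theta$-Hilbertian space $X$ satisfies $\kappa(X)\le\cos^2(\pi\theta/4)$. That is,
$$F_{\partial j}(y,y^*)\le\sin^2\Big(\frac{\pi\theta}4\Big)\langle y|y^*\rangle+\cos^2\Big(\frac{\pi\theta}4\Big)\frac{\|y\|^2+\|y^*\|^2}2.$$
No smaller constant is valid for all $\theta$-Hilbertian spaces.

*Proof.* Let $X=[X_0,H]_\theta$ with $H$ a Hilbert space, and set $r=\tan(\pi\theta/4)$. Given a conditional expectation $E$, let $T(z)=R_E(-w(z)^2)$. On the left boundary line we have $-w^2\in[0,1]$, so $T(z)$ is nonexpansive on $L^2(\Omega;X_0)$. On the right boundary line $T(z)$ is unitary on $L^2(\Omega;H)$. Thus $G\mapsto TG$ preserves admissibility and does not increase boundary norms. By Fact 4.1(i), $R_E(-r^2)$ is nonexpansive on $L^2(\Omega;X)$. Corollary 2.2 gives $\kappa(X)\le1/(1+r^2)=\cos^2(\pi\theta/4)$.

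For optimality, suppose that $\rho>0$ and that $\kappa(X)\le1/(1+\rho)$ for every $\theta$-Hilbertian $X$. We show that $\rho\le r^2$.

*Step 1: a scalar function.* Fix $\varepsilon>0$ and set
$$k=\frac1{(w+\varepsilon)(1+\varepsilon+w^2)}.$$
As a function of $w$, this is holomorphic and zero-free on a convex neighborhood of the closed half-disc. Hence $k=g^2$, where $g$ is bounded and Lipschitz on $S$ and holomorphic inside. On the left boundary line, $\operatorname{Re}k\ge0$. On the right boundary line,
$$|k|\le\frac1{|1+w^2|}=\frac w{1+w^2}=\tfrac12\sin(\pi z/2).$$
The harmonic function $\operatorname{Re}\sin(\pi z/2)$ is nonnegative and continuous on $S$, so it majorizes the Poisson integral of its boundary values. Therefore
$$I:=\int_{\operatorname{Re}z=1}|k|\,d\mu_\theta\le\tfrac12\sin(\pi\theta/2)=\frac r{1+r^2}. \tag{4.1}$$

*Step 2: a couple.* Let $\gamma$ be standard Gaussian measure on $\mathbb R$, and let $H=L^2(\gamma;\mathbb C^2)$. We use the bilinear pairing $(\xi,\eta)=\int(\xi_1\eta_1+\xi_2\eta_2)\,d\gamma$. For real $a$, define bounded functions $U_a,V_a\colon S\to H$ by
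$$U_a(z)(\lambda)=e^{(z-1)\lambda}\big(1,\,ag(z)\big),\qquad V_a(z)(\lambda)=e^{(1-z)\lambda}\big(1,\,-ag(z)\big).$$
They are continuous, holomorphic inside, and satisfy
$$(U_a(z),V_b(z'))=e^{(z-z')^2/2}\big(1-ab\,g(z)g(z')\big). \tag{4.2}$$
On the right boundary line, $\|U_a\|_H^2=\|V_a\|_H^2=1+a^2|k|$.

Choose $c>0$ such that $c\|U_a(it)\|_H\le1$ for all $a\in[0,1]$ and $t\in\mathbb R$. For $0<\delta<1$, let $X_0$ be $H$ with the equivalent norm
$$\|\xi\|_0=\max\Big\{c\|\xi\|_H,\ \sup_{t\in\mathbb R}|(\xi,V_0(it))|,\ \sup_{t\in\mathbb R}|(\xi,V_\delta(it))|\Big\}.$$
By (4.2), $\|U_0(it)\|_0\le1$. By Step 1, $\operatorname{Re}(g(it)g(it'))\ge-L|t-t'|$ for some constant $L$. Using $|1-v|\le\exp(-\operatorname{Re}v+|v|^2/2)$, we obtain
$$|(U_\delta(it),V_\delta(it'))|\le\exp\Big(-\tfrac12(t-t')^2+L\delta^2|t-t'|+\tfrac12\delta^4\sup|g|^4\Big)\le e^{C\delta^4},$$
where $C$ does not depend on $\delta$. Hence $\|U_\delta(it)\|_0\le e^{C\delta^4}$.

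*Step 3: testing the inequality.* Let $X=[X_0,H]_\theta$, $x=U_0(\theta)$ and $h=U_\delta(\theta)-x$. Fact 4.1(ii) gives
$$\|x\|\le1,\qquad\|x+h\|\le e^{C\delta^4+\delta^2I/2}.$$
Let $a\in\{0,\delta\}$. Applying Fact 4.1(ii) to the scalar functions $(G(z),V_a(z))$, with $G$ admissible, shows that the functional $(\cdot,V_a(\theta))$ has norm at most $e^{a^2I/2}$ on $X$.

In particular, (4.2) shows that $\|x\|=1$, that $x^*=\operatorname{Re}(\cdot,V_0(\theta))$ belongs to $\partial j(x)$, and that $\langle h|x^*\rangle=0$. Theorem 2.1(iii) therefore gives $\|x-\rho h\|\le\|x+h\|$. Since $x-\rho h=U_{-\rho\delta}(\theta)$, we deduce that
$$1+\rho\delta^2k(\theta)=(x-\rho h,V_\delta(\theta))\le e^{C\delta^4+\delta^2I}.$$
Letting $\delta\downarrow0$ yields $\rho k(\theta)\le I$. As $\varepsilon\downarrow0$, we have $k(\theta)\to1/(r(1+r^2))$. Now (4.1) gives $\rho\le r^2$. ■

**Remark 4.3** The upper bound uses Stein's method of analytic families. His treatment of symmetric Markov semigroups [23] already makes $R_E(-\rho)$ nonexpansive for some $\rho>0$. The multiplier $-w^2$ is what produces the optimal value. For real random variables in $L^q$, inequalities like Theorem 2.1(iv) are a known tool for symmetrization; see [17, Section 10.4].

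**Example 4.4** Let $1<q<\infty$, with conjugate exponent $q'$. The space $L^q$ and the Schatten class $S_q$ satisfy $\kappa\le\cos^2(\pi/(2\max\{q,q'\}))$.

*Proof.* For $q\ne2$ they are $\theta$-Hilbertian with $\theta=2/\max\{q,q'\}$. For $q=2$ use Theorem 2.3. ■

**Example 4.5** Suppose that $\dim X=n\ge5$. There is a norm with $\|\cdot\|\le|\cdot|\le2\|\cdot\|$ and $\kappa(X,|\cdot|)\le1-(\log_2n)^{-2}$.

*Proof.* Embed $X$ isometrically in an $n$-dimensional complex space $X_0$. John's theorem gives a Hilbert norm between $\|\cdot\|_{X_0}$ and $\sqrt n\|\cdot\|_{X_0}$. Interpolate with $\theta=2/\log_2n$, and note that $\sin(\pi\theta/4)\ge\theta/2$. By Corollary 2.2, restricting to $X$ does not increase $\kappa$. ■

## 5 The renorming problem: Introduction

We call $f$ *coercive* if $f(x)\to+\infty$ as $\|x\|\to\infty$.

**Definition 5.1** The space $X$ has the *uniform refinement property* if some continuous coercive convex function $f\colon X\to\mathbb R$ satisfies $\kappa(f)<1$.

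This property is invariant under isomorphisms, and we shall see that it implies superreflexivity. The classical renormings do not give the converse. The theorems of Enflo [8] and Pisier [18] provide uniformly convex and uniformly smooth norms, with moduli of power type. These bound a remainder above and below by two powers of $\|h\|$, which in general are different. Theorem 2.1(iii) instead compares the remainder with itself, at every point, in every direction and at every scale. Example 3.4 and Remark 3.2 illustrate the difference.

**Definition 5.2** The space $X$ is a *UMD space* if there is a constant $\beta$ such that
$$\Big\|\sum_{k=0}^m\varepsilon_kd_k\Big\|_{L^2(X)}\le\beta\Big\|\sum_{k=0}^md_k\Big\|_{L^2(X)}$$
for all signs $\varepsilon_k=\pm1$ and all square-integrable $X$-valued martingales with initial value $d_0$ and differences $d_1,\dots,d_m$. The least such constant is denoted by $\beta(X)$.

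Requiring $d_0=0$ gives the same constant, as one sees by multiplying the martingale by an independent random sign. For the theory of these spaces, see [12].

Our second goal is to prove that all UMD spaces have the uniform refinement property, without assuming any interpolation structure. Section 6 reduces the problem to norms. Section 7 converts it into an estimate for products of the operators $R_E(-\rho)$, and Section 8 proves this estimate. For *commuting* conditional expectations, such an estimate is contained in Pisier's holomorphic semigroup theorem [20], which applies to all spaces of nontrivial type. The renorming problem requires it for arbitrary conditional expectations.

## 6 The renorming problem: Auxiliary results

**Proposition 6.1** The space $X$ has the uniform refinement property if and only if $\kappa(X,|\cdot|)<1$ for some equivalent norm $|\cdot|$.

*Proof.* Sufficiency is clear. For necessity, let $f$ be as in Definition 5.1 and set $g(x)=f(x)+f(-x)-2f(0)$. This function is even, nonnegative and coercive. By Theorem 2.1(iv), $\kappa(g)<1$. By Proposition 2.4, $g$ satisfies (2.3) for some $s$.

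Let $|\cdot|$ be the equivalent norm with unit ball $\{g\le1\}$, and let $e$ be its energy. Suppose that $|x|=1$ and $x^\circ\in\partial e(x)$. Since $g(0)<1=g(x)$, the normal cone of the ball at $x$ is generated by $\partial g(x)$. Thus $x^\circ=x^*/c_x$, where $x^*\in\partial g(x)$ and
$$c_x=\langle x|x^*\rangle=D_g(x,0)+D_g(0,x^*)\in[1,1+s].$$
If also $|y|=1$, then $D_g(y,x^*)=c_x(1-\langle y|x^\circ\rangle)$. Hence, for $y^\circ\in\partial e(y)$,
$$1-\langle x|y^\circ\rangle\le s(1+s)\big(1-\langle y|x^\circ\rangle\big).$$
Every point of $\partial e$ has the form $(ax,ax^\circ)$ with $a\ge0$, and for $a,b\ge0$,
$$D_e(by,ax^\circ)=\tfrac12(a-b)^2+ab\big(1-\langle y|x^\circ\rangle\big).$$
So $e$ satisfies (2.3) with constant $s(1+s)$. Apply Proposition 2.4(ii). ■

**Proposition 6.2** If $\kappa(X)<1$, then $X$ is uniformly convex. Hence every space with the uniform refinement property is superreflexive.

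*Proof.* By (2.4), there are $t>1$ and $C>1$ such that $\varphi(th)\le C\varphi(h)$ for all remainders of $j$. Suppose that $\|z\pm h\|=1$ and $\|h\|\ge\varepsilon>0$. Choose $m\in\mathbb N$ with $t^m\varepsilon\ge2$, and let $\varphi$ be a remainder at $z$. Then
$$3\le\|t^mh\|^2-\|z\|^2\le\varphi(t^mh)+\varphi(-t^mh)\le C^m\big(\varphi(h)+\varphi(-h)\big)=C^m(1-\|z\|^2).$$
This is uniform convexity. The second assertion follows from Proposition 6.1. ■

**Fact 6.3** The complexification of a superreflexive Banach lattice is isomorphic to a $\theta$-Hilbertian space for some $\theta\in\,]0,1[$.

*Proof.* This is Pisier's extrapolation theorem; see [19]. ■

## 7 The renorming problem: A necessary and sufficient condition

The next result is in the spirit of the duality between operators and classes of Banach spaces, for which see de la Salle [22]. We give a direct proof.

**Theorem 7.1** Let $\rho>0$ and $K\ge1$. The following are equivalent.

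(i) There is a norm with $\|\cdot\|\le|\cdot|\le K\|\cdot\|$ and $\kappa(X,|\cdot|)\le1/(1+\rho)$.

(ii) For every $\Omega$, every $n$ and all conditional expectations $E_1,\dots,E_n$ on $\Omega$,
$$\|R_{E_n}(-\rho)\cdots R_{E_1}(-\rho)\|_{L^2(\Omega;X)\to L^2(\Omega;X)}\le K. \tag{7.1}$$

Consequently, $X$ has the uniform refinement property if and only if (ii) holds for some $\rho$ and $K$.

*Proof.* "(i) ⇒ (ii)": By Corollary 2.2, each factor is nonexpansive for the new norm.

"(ii) ⇒ (i)": Since $R_E(0)$ is a convex combination of $\operatorname{Id}$ and $R_E(-\rho)$, the bound (7.1) persists when some factors are replaced by $R_{E_k}(0)$.

Let $\mathcal M$ be the vector space of finitely supported signed measures on $X$, and write $M(\nu)=\int\|x\|^2\,d\nu$. For a nonzero positive $\alpha\in\mathcal M$ with barycenter $b$, let $\alpha^t$ be its image under $x\mapsto b+t(x-b)$. Let $\mathcal C\ni0$ be the convex cone generated by all measures $\alpha-\alpha^t$ with $t\in\{0,-\rho\}$.

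*Step 1: every $\nu\in\mathcal C$ satisfies*
$$M(\nu^-)\le K^2M(\nu^+). \tag{7.2}$$

Let $u$ be an $X$-valued step function on a bounded interval. Suppose that its distribution under Lebesgue measure is $\alpha+\sigma$, with $\alpha$ as above and $\sigma\ge0$. Choose a finite union $A$ of intervals on which $u$ has distribution $\alpha$. Let $E$ average over $A$ and over each level set of $u$ outside $A$. Then $R_E(t)u$ has distribution $\alpha^t+\sigma$.

Now let $\nu=\sum_{i=1}^l(\alpha_i-\alpha_i^{t_i})$. There is a measure $\lambda\ge0$ in $\mathcal M$ such that
$$\sum_i\alpha_i=\nu^++\lambda,\qquad\sum_i\alpha_i^{t_i}=\nu^-+\lambda.$$
Thus $l$ operations of the above kind replace a part $\nu^++\lambda$ of a distribution by $\nu^-+\lambda$. Repeating this $m$ times transforms a step function with distribution $m\nu^++\lambda$ into one with distribution $m\nu^-+\lambda$. Only finitely many sets are involved, so after normalizing the measure everything takes place on a finite probability space. Hence
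$$mM(\nu^-)+M(\lambda)\le K^2\big(mM(\nu^+)+M(\lambda)\big).$$
Dividing by $m$ and letting $m\to\infty$ proves (7.2).

*Step 2: a convex function.* The functional
$$N(\nu)=K^2M(\nu^+)-M(\nu^-)=\sum_{x\in X}\|x\|^2\max\{K^2\nu(\{x\}),\nu(\{x\})\}$$
is sublinear on $\mathcal M$, and it is nonnegative on $\mathcal C$ by (7.2). Therefore $\widetilde N(\nu)=\inf_{\sigma\in\mathcal C}N(\nu+\sigma)$ is sublinear and satisfies $-N(-\nu)\le\widetilde N(\nu)\le N(\nu)$.

By the Hahn-Banach theorem, there is a linear functional $\ell\le\widetilde N$. It is nonnegative on $\mathcal C$, because $\widetilde N\le0$ on $-\mathcal C$. The function $g(x)=\ell(\delta_x)$ thus satisfies
$$\|\cdot\|^2\le g\le K^2\|\cdot\|^2\qquad\text{and}\qquad\int g\,d\alpha^t\le\int g\,d\alpha \tag{7.3}$$
for all $\alpha$ as above and $t\in\{0,-\rho\}$. The case $t=0$ says that $g$ is convex. The case $t=-\rho$ is Theorem 2.1(iv).

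*Step 3: a norm.* The functions satisfying (7.3) form a nonempty convex set, which is compact for pointwise convergence. This set is preserved by the commuting continuous linear maps $g\mapsto a^{-2}g(a\,\cdot)$, where $a\in\mathbb R\setminus\{0\}$. By the Markov-Kakutani theorem, it contains an even function $g$ that is homogeneous of degree two. Then $|x|=\sqrt{g(x)}$ is a norm, and (i) follows from (7.3) and Theorem 2.1.

The last assertion follows from Proposition 6.1. ■

## 8 The renorming problem and UMD spaces

The proof of the next theorem combines two known devices. One is the decomposition along a Markov chain into a forward and a backward martingale, due to Lyons and Zheng [14] and used in Banach spaces in [16]. The other is the decoupling of martingales in UMD spaces, due to Hitczenko and McConnell; see [15] and [12, Section 4.4]. The point is that our forward and backward martingales have the same decoupled version.

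**Theorem 8.1** Let $X$ be a real or complex UMD space with $\beta=\beta(X)$, and let $\zeta$ be a scalar with $|\zeta|\beta^2<1$. Then, for arbitrary conditional expectations $E_1,\dots,E_n$ on $\Omega$,
$$\|R_{E_n}(\zeta)\cdots R_{E_1}(\zeta)\|_{L^2(\Omega;X)\to L^2(\Omega;X)}\le\frac1{1-|\zeta|\beta^2}.$$

*Proof.* All norms in this proof are $L^2$ norms. Let $P$ be the probability on $\Omega$, and let $\mathcal P_k$ be the partition defining $E_k$. Given $u_0\in L^2(\Omega;X)$, set
$$b_k=u_{k-1}-E_ku_{k-1},\qquad u_k=E_ku_{k-1}+\zeta b_k\qquad(1\le k\le n).$$
We have to bound $\|u_n\|$. Note that $b_k$ has mean zero on every cell of $\mathcal P_k$.

*Step 1: a Markov chain.* Draw $\omega_0$ according to $P$. At time $k=1,\dots,n$, let $A_k$ be the cell of $\mathcal P_k$ containing $\omega_{k-1}$, and draw $\omega_k$ and $\omega_k'$ independently from $P(\cdot\,|A_k)$. An outcome is possible exactly when, for each $k$, the points $\omega_{k-1},\omega_k,\omega_k'$ lie in a common cell $A_k$ of $\mathcal P_k$. Its probability is then
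$$\prod_{k=0}^nP(\omega_k)\prod_{k=1}^n\frac{P(\omega_k')}{P(A_k)^2}.$$
By the symmetry of this expression, the same law can be generated backwards. Draw $\omega_n$ according to $P$. For $k=n,\dots,1$, let $A_k$ be the cell of $\mathcal P_k$ containing $\omega_k$, and draw $\omega_{k-1}$ and $\omega_k'$ independently from $P(\cdot\,|A_k)$.

Define
$$S^+=\sum_{k=1}^nb_k(\omega_k),\qquad S^-=\sum_{k=1}^nb_k(\omega_{k-1}),\qquad S'=\sum_{k=1}^nb_k(\omega_k').$$
The function $E_ku_{k-1}$ takes the same value at $\omega_{k-1}$ and $\omega_k$. Hence
$$u_k(\omega_k)-u_{k-1}(\omega_{k-1})=\zeta b_k(\omega_k)-b_k(\omega_{k-1}).$$
Summing over $k$, we obtain
$$W:=u_n(\omega_n)+S^-=u_0(\omega_0)+\zeta S^+. \tag{8.1}$$

*Step 2: forward decoupling.* Reveal $\omega_0$. Then, for $k=1,\dots,n$, reveal first the unordered pair $\{\omega_k,\omega_k'\}$ and next its order. For this filtration, the variables
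$$\tfrac12\big(b_k(\omega_k)+b_k(\omega_k')\big),\qquad\tfrac12\big(b_k(\omega_k)-b_k(\omega_k')\big)$$
are consecutive martingale differences. The first has conditional mean zero because $b_k$ has mean zero on $A_k$. The second has conditional mean zero because the two points are exchangeable. All these differences sum to $S^+$, and reversing the signs of those of the second kind gives $S'$. Since the same sign change takes $S'$ back to $S^+$,
$$\|S^+\|\le\beta\|S'\|. \tag{8.2}$$

*Step 3: backward decoupling.* Now reveal $\omega_n$. For $k=n,\dots,1$, reveal first the unordered pair $\{\omega_{k-1},\omega_k'\}$ and next its order. By the backward description in Step 1, $W$ is the final value of a martingale with initial value $u_n(\omega_n)$ and differences
$$\tfrac12\big(b_k(\omega_{k-1})+b_k(\omega_k')\big),\qquad\tfrac12\big(b_k(\omega_{k-1})-b_k(\omega_k')\big).$$
In particular, $\|u_n\|\le\|W\|$. Both $S'+u_n(\omega_n)$ and $S'-u_n(\omega_n)$ arise from this martingale by changes of sign. Averaging them gives
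$$\|S'\|\le\beta\|W\|. \tag{8.3}$$

By (8.1)–(8.3), $\|W\|\le\|u_0\|+|\zeta|\beta^2\|W\|$. Therefore $\|u_n\|\le\|W\|\le\|u_0\|/(1-|\zeta|\beta^2)$. ■

The main result now follows.

**Theorem 8.2** Let $X$ be a UMD space with $\beta=\beta(X)$, and let $0<\rho<\beta^{-2}$. There is a norm on $X$ such that
$$\|x\|\le|x|\le\frac{\|x\|}{1-\rho\beta^2}\qquad\text{and}\qquad\kappa(X,|\cdot|)\le\frac1{1+\rho}.$$
In particular, $X$ has the uniform refinement property.

*Proof.* Apply Theorem 8.1 with $\zeta=-\rho$, and then Theorem 7.1. ■

**Corollary 8.3** Let $X$ be a UMD space with $\beta=\beta(X)$. There is a norm with $\|\cdot\|\le|\cdot|\le2\|\cdot\|$ whose energy $e$ satisfies
$$D_e(x,y^*)\le(1+4\beta^2)^2D_e(y,x^*),$$
$$D_e(y,z^*)\le(1+2\beta^2)\big(D_e(y,x^*)+D_e(x,z^*)\big)$$
for all $(x,x^*),(y,y^*),(z,z^*)\in\partial e$.

*Proof.* Take $\rho=1/(2\beta^2)$ in Theorem 8.2. Then use Proposition 2.4(i) and Theorem 2.1(ii). ■

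The methods of the two halves of the paper can be combined.

**Corollary 8.4** Let $(X_0,Y)$ be a compatible couple of complex Banach spaces such that $Y$ is a UMD space, and let $0<\theta<1$. Every space isomorphic to a subspace of a quotient of $[X_0,Y]_\theta$ has the uniform refinement property.

*Proof.* Set $\rho=1/(2\beta(Y)^2)$, and let $T(z)$ be a product of operators $R_{E_k}(-\rho w(z)^2)$. On the left boundary line, $T(z)$ is nonexpansive on $L^2(\Omega;X_0)$. On the right boundary line, its norm on $L^2(\Omega;Y)$ is at most $2$ by Theorem 8.1. As in the proof of Theorem 4.2, it follows that $[X_0,Y]_\theta$ satisfies (7.1) with parameter $\rho\tan^2(\pi\theta/4)$ and $K=2$. Since $T(\theta)$ is given by a scalar matrix, this bound passes to quotients and subspaces. Apply Theorem 7.1. ■

For Banach lattices the answer is complete.

**Corollary 8.5** Let $X$ be a Banach lattice. The following are equivalent.

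(i) $X$ has the uniform refinement property.

(ii) The energy of some equivalent norm satisfies (2.3) for some $s$.

(iii) $X$ is superreflexive.

*Proof.* "(i) ⇔ (ii)": Propositions 6.1 and 2.4. "(i) ⇒ (iii)": Proposition 6.2. "(iii) ⇒ (i)": Fact 6.3 and Corollary 8.4. ■

**Remark 8.6** Bourgain [6] constructed a superreflexive Banach lattice that is not a UMD space. Hence the converse of Theorem 8.2 is false. This distinguishes the uniform refinement property from Burkholder's $\zeta$-convexity [5], which characterizes UMD spaces.

We have not been able to settle the remaining implication.

**Open Problem 8.7** Does every superreflexive space have the uniform refinement property? Equivalently, does (7.1) hold in every such space for some $\rho>0$ and $K\ge1$?

By Corollary 8.4, a counterexample would be a superreflexive space that is not isomorphic to a subspace of a quotient of any $\theta$-Hilbertian space. The question whether such spaces exist goes back to Pisier [19].
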